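\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bxi}{\bar\xi}

\begin{document}
\title{Memory of the Cue in Neural Networks Retrieving Sparsely Coded Sequential Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network that recalls a stored sequence is expected to forget the details of its cue.
We ask how much of the cue survives.
We treat the covariance-rule network of $N$ neurons with about $N^\kappa$ active neurons per pattern, $0<\kappa<1$, at loads of the order of the storage capacity.
Below capacity, the number of retrieval errors per step is governed by an explicit exponent $\eta<\kappa$.
For cues with at most $N^\rho$ errors, $\max(\eta,0)<\rho<\kappa$, we prove the following with probability tending to one.
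If $\eta>\kappa/2$, the retrieval errors carry $N^{2\eta-\kappa\pm\eps}$ bits about the cue, from a bounded time up to time $N^{1-\kappa-\eps}$.
The upper bound holds at all later times.
If $\eta<\kappa/2$, the cue is erased in a bounded number of steps, and the network then makes the same errors on every lap.
With the best threshold, erasure is possible up to a fraction $(1-\kappa)/(1+\sqrt{\kappa(2-\kappa)})$ of the storage capacity.
\end{abstract}

Associative memories store many more patterns when only a small fraction $a$ of the neurons is active~\cite{Willshaw,TF,Amari}.
Kitano and Aoyagi~\cite{KA} studied a network of this kind that stores one long cycle of patterns.
Using a Gaussian description of the crosstalk noise, they obtained equations for the overlap and the activity, and from these the basins of attraction under several activity controls.
Macroscopic theories also exist for unbiased patterns~\cite{DCS} and for higher-order couplings~\cite{MSM}.
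In such theories all cues in the basin have the same fate.
The retrieved patterns contain errors, however, and the overlap does not tell us which neurons are wrong.
The positions of the errors may still depend on the cue.
They may also change when the network returns to the same pattern one lap later, at the time lag whose correlations are dropped in~\cite{KA}.

Distances between trajectories have been computed for extremely diluted memories~\cite{DGZ}.
For binary networks with independent random couplings, van Vreeswijk and Sompolinsky~\cite{vVS} found that a small distance is driven by its own square root.
Keup et al.~\cite{Keup} obtained the limiting distance by a replica calculation, interpreted it as a dimension, and predicted regular dynamics when it is less than one neuron.
This mechanism underlies our results.
For sequence networks with unbiased patterns and up to 150 neurons, simulations show that the period departs from the stored length as the load grows~\cite{Chen}.
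Rigorous work on memories has mainly concerned the number of errors~\cite{Newman,KP} or, for sparse patterns, error-free stability in one step~\cite{LV}.
In the present paper we count the distinct states that cues can produce during retrieval.
We determine the exponent of the surviving information for Hebbian couplings at loads up to the storage capacity, with no assumption on the crosstalk noise.

The network is that of~\cite{KA}.
The bits $\xi_i^\mu$, with $1\le i\le N$ and $\mu$ taken modulo $p=\alpha N$, are independent and equal to $1$ with probability $a$, and to $0$ otherwise.
With $\bxi_i^\mu=\xi_i^\mu-a$, the couplings and potentials are
\begin{equation}
J_{ij}=\frac{1}{a(1-a)N}\sum_\mu\bxi_i^{\mu+1}\bxi_j^\mu,\qquad
h_i(S)=(JS)_i-\theta_N\!\left(\frac{|S|}{aN}\right).
\end{equation}
Here $|v|$ is the number of nonzero entries of $v\in\{0,\pm1\}^N$.
A state $S\in\{0,1\}^N$ evolves by $S(t+1)=\Phi(S(t))$, where $\Phi(S)_i=1$ exactly when $h_i(S)>0$.
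The threshold $\theta_N(x)$ may depend on the activity $x$.
We assume that it is Lipschitz on $[1/2,2]$, uniformly in $N$, and that $\theta_N(1)\to\theta\in(0,1)$.
The retrieval orbits below have $x\to1$, so we may take $\theta_N$ to be Lipschitz everywhere.
We let $N\to\infty$ with
\begin{equation}
k=aN=N^\kappa,\qquad L=\ln N,\qquad \sigma^2=\alpha a=\frac{\lambda+o(1)}{2L},
\end{equation}
where $0<\kappa<1$ and $\lambda>0$ are fixed.

Gaussian noise of variance $\sigma^2$ would produce $N^{\eta_0+o(1)}$ false firings and $N^{\eta_1+o(1)}$ missed firings per step, where
\begin{equation}
\eta_0=1-\frac{\theta^2}{\lambda},\qquad \eta_1=\kappa-\frac{(1-\theta)^2}{\lambda}.
\end{equation}
Put $\eta=\max(\eta_0,\eta_1)$ and $\eta_+=\max(\eta,0)$.
When $\eta<\kappa$, we fix $\rho\in(\eta_+,\kappa)$ and write $B^\mu=\{S:|S-\xi^\mu|\le N^\rho\}$.
The quantity of interest is
\begin{equation}
I(t)=\log_2\#\,\Phi^t(B^0).
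\end{equation}
It is the largest amount of information about a cue in $B^0$ that the state at time $t$ can convey to an observer who knows the patterns.

The answer can be guessed as in~\cite{vVS,Keup}.
A difference in $d$ neurons shifts each potential by about $\sqrt{d/k}$, and the density of potentials at zero is about $N^\eta$.
This suggests the map $d\mapsto N^\eta\sqrt{d/k}$, whose fixed point is $N^{2\eta-\kappa}$.
Theorem~\ref{th:main} below shows that this is the size of $I(t)$ when $\eta>\kappa/2$.
For the upper bound we must control all cues at once, and for the lower bound we must keep exponentially many orbits apart.

We call a probability \emph{negligible} if it is $O(N^{-C})$ for every $C$, and its complement \emph{overwhelming}.
The constants $c,C>0$ may change from line to line.
Besides the inequalities of Bernstein, Chernoff and Hoeffding, we use four published results.
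\begin{itemize}
\item[(F)] A martingale $M$ starting at $0$, with increments bounded by $K$ and predictable variation $V$, satisfies
$P(|M|\ge x,\,V\le v)\le2\exp[-x^2/(2v+2Kx/3)]$~\cite{Freedman}.
\item[(M)] Consider a sum of independent positive semidefinite $N\times N$ matrices of norm at most $R$, whose mean has spectrum in $[s_-,s_+]$.
For $0<\delta<1$, its spectrum lies in $[(1-\delta)s_-,(1+\delta)s_+]$ except with probability at most $2Ne^{-\delta^2s_-/3R}$~\cite{Tropp}.
\item[(R)] If each of $n$ independent variables has mass at most $1/2$ in every interval of length $\ell$, their sum has mass at most $Cu/(\ell\sqrt n)$ in every interval of length $u\ge\ell$~\cite{Rogozin}.
\item[(B)] Let $X_\mu$ be independent centered vectors in $\mathbb R^2$ whose sum has identity covariance.
On convex sets, the law of the sum differs from the standard Gaussian law by at most $C\sum_\mu\E\|X_\mu\|^3$~\cite{Bentkus}.
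\end{itemize}

We begin with estimates that hold simultaneously for all states, in the spirit of~\cite{Newman,KP}.
For $v\in\{0,\pm1\}^N$ define the overlaps
\[
m^\mu(v)=\frac{\langle\bxi^\mu,v\rangle}{(1-a)k}.
\]
Then $(Jv)_i=\sum_\mu\bxi_i^{\mu+1}m^\mu(v)$ and $|m^\mu(v)|\le2|v|/k$.

\begin{lemma}\label{le:uniform}
Fix $\eps>0$ and $0<\rho<\kappa$.
The following hold with overwhelming probability.

(a) For all $\mu\ne\nu$, $m^\mu(\xi^\mu)=|\xi^\mu|/k=1+O(N^{-c})$ and $|m^\nu(\xi^\mu)|\le2L^2(k^{-1}+N^{-1/2})$.

(b) For all $v,v'$,
\begin{equation}\label{eq:iso}
a(1-a)\sum_\mu m^\mu(v)m^\mu(v')=\frac{\sigma^2}{k}\left(\langle v,v'\rangle+O(N^{-c})\sqrt{|v||v'|}\right).
\end{equation}

(c) If $S,S'\in B^\mu$ differ in $s$ neurons and $A$ is a set of $r\le2N^\rho$ neurons, then
\begin{equation}\label{eq:block}
\sum_{i\in A}|h_i(S)-h_i(S')|\le L\sqrt{rs(r+s)/k}.
\end{equation}

(d) If $N^\eps\le|v|\le k$, then $a\sum_\mu|m^\mu(v)|^3\le N^{-c}(|v|/k)^2$.
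\end{lemma}

\begin{proof}
Part (a) follows from Bernstein's inequality.
For (b), apply (M) to the matrices $\bxi^\mu(\bxi^\mu)^T1\{|\xi^\mu|\le2k\}$ with $R=3k$ and $\delta=N^{-(1-\kappa)/3}$.
The mean of their sum is $pa(1-a)$ times the identity, up to a negligible error, and $pa/k=N^{1-\kappa+o(1)}$.

For (c), fix $u,v\in\{0,\pm1\}^N$ with $|u|=r$ and $|v|=s$.
Reversing the order of the patterns transposes $J$, so in bounding $\langle u,Jv\rangle$ we may assume $r\ge s\ge1$.
We have
\[
(1-a)k\,\langle u,Jv\rangle=\sum_{\mu=0}^{p-1}\sum_iu_i\bxi_i^{\mu+1}\langle\bxi^\mu,v\rangle .
\]
The terms with $\mu=p-1$ contribute at most $rs$.
The others form a martingale when the bits are exposed in order.
Its increments are at most $s$, and on (b) its predictable variation is at most $2\sigma^2krs$.
By (F), the probability that (b) holds and its modulus exceeds $\frac14Lr\sqrt{sk}$ is at most $2e^{-rL^2}$.
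There are at most $(2N)^{2r}$ pairs $u,v$.
Hence $|\langle u,Jv\rangle|$ is always at most half the right side of (\ref{eq:block}).
The change of threshold contributes $O(rs/k)$, which is less than the other half.

For (d), take $c$ with $3c\le\eps$ and $4c<1-\kappa$, and put $n=\lceil N^{3c}\rceil$ and $s=|v|$.
Call $\mu$ heavy if $|m^\mu(v)|>N^{-c}s/k$.
By Hoeffding's inequality, the probability that some $v$ of size $s$ has $n$ heavy indices is at most $(2N)^s(2p)^n\exp(-nsN^{-2c})$, which is negligible.
Otherwise (b) gives
\[
a\sum_\mu|m^\mu(v)|^3\le2\sigma^2N^{-c}(s/k)^2+8an(s/k)^3\le N^{-c}(s/k)^2.\qedhere
\]
\end{proof}

Lower bounds will come from Cram\'er's change of measure.
Let $Z=\sum_\mu w_\mu(\zeta_\mu-a)$, where the $\zeta_\mu$ are independent Bernoulli($a$) variables with joint law $P_0$.
Suppose that $\max|w_\mu|=O(N^{-c})$ and ${\rm Var}\,Z=(1+o(1))\sigma^2$.
Put $\Psi(\tau)=\ln\E e^{\tau Z}$ and $dP_\tau=e^{\tau Z-\Psi(\tau)}dP_0$.
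For $\tau=O(L)$, the bits are independent under $P_\tau$, with means
\begin{equation}\label{eq:means}
a+a(1-a)\tau w_\mu\,(1+O(N^{-c})).
\end{equation}
Thus $\Psi'(\tau)=(1+o(1))\tau\sigma^2$.
Given a bounded $y$, choose $\tau$ with $\Psi'(\tau)=y$.
Then $\tau y-\Psi(\tau)=(y^2/\lambda+o(1))L$ and $\tau\sigma=O(\sqrt L)$, so that
\begin{equation}\label{eq:tilt}
P_0(A)\ge N^{-y^2/\lambda-o(1)}P_\tau(A)\qquad\text{for every }A\subset\{|Z-y|\le2\sigma\}.
\end{equation}
Equation (\ref{eq:means}) and the Cauchy--Schwarz inequality have two further consequences for centered linear forms in the bits, normalized to unit variance.
The tilt changes their covariances by $o(1)$.
It changes the mean of such a form by $o(1)$ if its correlation with $Z$ is $O(N^{-c})$.

We can now count the errors.
Define the margin $g_i^\mu(S)=(2\xi_i^{\mu+1}-1)h_i(S)$.
Neuron $i$ is updated correctly if its margin is positive, and wrongly if it is negative.
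We write $n_0=N$ and $n_1=k$, and call $(\xi_i^\mu)_\mu$ the \emph{history} of neuron $i$.

\begin{lemma}\label{le:margin}
(a) For $\eta'>\eta_+$ there is $\gamma>0$ such that, with overwhelming probability, for every $\mu$ at most $N^{\eta'}/2$ neurons have $g_i^\mu(\xi^\mu)\le2\gamma$.

(b) For $0<\eps<\eta$ there is $\gamma>0$ such that, with overwhelming probability, for every $\mu$ at least $2N^{\eta-\eps}$ neurons have $g_i^\mu(\xi^\mu)\le-2\gamma$.
\end{lemma}

\begin{proof}
By symmetry take $\mu=0$, and condition on $\xi^0$ and $\xi^1$.
For a neuron with $\xi_i^1=b$, Lemma~\ref{le:uniform}(a) gives
\[
h_i(\xi^0)=b-\theta+o(1)+Z_i,\qquad Z_i=\sum_{\nu=1}^{p-2}\bxi_i^{\nu+1}m^\nu(\xi^0).
\]
(a) Put $y=|b-\theta|-3\gamma$ and fix an integer $r$.
If $r$ given neurons of this class all have margin at most $2\gamma$, the sum of their $Z_i$ has modulus at least $ry$.
This sum is a martingale.
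Replacing by zero any overlap that violates Lemma~\ref{le:uniform}(a) is a predictable change, and makes the increments $O(N^{-c})$.
On (\ref{eq:iso}) the predictable variation is at most $(1+o(1))r\sigma^2$.
By (F), the event in question, intersected with that of Lemma~\ref{le:uniform}, has probability at most $N^{-ry^2/\lambda+o(1)}$.

Choose $\eta''\in(\eta_+,\eta')$, and $\gamma$ so small that $n_bN^{-y^2/\lambda}\le N^{\eta''}$.
Let $X$ count the neurons of the class with margin at most $2\gamma$.
Restricted to the event of Lemma~\ref{le:uniform}, the mean of $\binom Xr$ is at most $N^{r\eta''+o(1)}$.
Hence $P(X>N^{\eta'}/4)\le N^{-r(\eta'-\eta'')+o(1)}$, and $r$ is arbitrary.

(b) Choose $b$ with $\eta_b=\eta$, and condition also on the histories of the neurons active in $\xi^0$.
This fixes all $m^\nu(\xi^0)$.
With overwhelming probability these weights satisfy the assumptions of (\ref{eq:tilt}), and at least $n_b/2$ neurons have $\xi_i^0=0$ and $\xi_i^1=b$.
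The $Z_i$ of these neurons are independent.
Apply (\ref{eq:tilt}) with $y=\theta-b+3\gamma(1-2b)$, and Chebyshev's inequality under $P_\tau$.
Each neuron then has margin at most $-2\gamma$ with probability at least $N^{-y^2/\lambda-o(1)}$.
For small $\gamma$, Chernoff's inequality gives the claim.
\end{proof}

If $\eta>\kappa$, part (b) shows that one step from an exact pattern produces far more than $k$ errors.
From this point we assume $\eta<\kappa$.

\begin{proposition}\label{pr:retrieval}
Let $\eta_+<\eta'\le\rho$.
There is a constant $T_0$ such that the following hold with overwhelming probability.
For every $\mu$, $\Phi$ maps the balls of radii $N^\rho$ and $N^{\eta'}$ about $\xi^\mu$ into the corresponding balls about $\xi^{\mu+1}$.
After $T_0$ steps, every orbit starting in some $B^\mu$ makes at most $N^{\eta'}$ errors at every step.
If $0<\eps<\eta$, then $T_0$ can be chosen so that it also makes at least $N^{\eta-\eps}$ errors at every such step.
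\end{proposition}

\begin{proof}
Let $S\in B^\mu$ have $s\ge1$ errors.
If $r\le s$ neurons satisfy $|h_i(S)-h_i(\xi^\mu)|>\gamma$, then (\ref{eq:block}) gives $r\le2L^2s^2/(\gamma^2k)$.
This is less than $s$, so it bounds the total number of such neurons.
With Lemma~\ref{le:margin}(a) we obtain
\begin{equation}\label{eq:coarse}
\#\{i:g_i^\mu(S)\le\gamma\}\le\tfrac12N^{\eta'}+\frac{2L^2s^2}{\gamma^2k}.
\end{equation}
The last term is at most $N^{-c}s$, which proves the invariance of the balls and the upper bound.
For the lower bound, use the upper bound with an exponent so close to $\eta$ that the last term is $o(N^{\eta-\eps})$, decreasing $\eps$ if necessary.
Then apply Lemma~\ref{le:margin}(b) in the same way.
\end{proof}

Next we need finer information along individual orbits.
Here sparse coding helps, because a silent neuron has no influence on the others and its history need not be exposed.
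Fix $0<\eps<1-\kappa$ and an interval $W$ of at most $N^{1-\kappa-\eps}+1$ times.
Consider one or two orbits, each starting at a given time $r\in W$ from a state in $B^r$ that is a function of $\xi^r$.
A neuron is \emph{unused} at time $t$ if it has been silent in these orbits at all times up to and including $t$.
Let $\mathcal F_t$ be generated by the patterns with index in $W$, the states up to time $t$, and the histories of the used neurons.
All overlaps of these states are $\mathcal F_t$-measurable.

Let $P_0$ be the Bernoulli law of the bits of one neuron outside $W$.
Let $Q_i$ be the event that, with the overlaps frozen at their revealed values, all potentials of neuron $i$ before time $t$ are nonpositive.
By induction on time, a realization of the patterns lies in a given atom of $\mathcal F_t$ exactly when it agrees with the revealed bits and every unused neuron satisfies $Q_i$.
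Each atom is therefore a product set.
It follows that
\begin{equation}\label{eq:product}
\text{given $\mathcal F_t$, the unused histories are independent, with laws $P_0(\,\cdot\mid Q_i)$.}
\end{equation}

For $t,t+1\in W$, let $K_t^b$ be the set of neurons with $\xi_i^{t+1}=b$ whose other bits in $W$ all vanish.
Since $a|W|\to0$, with overwhelming probability $\#K_t^b\ge n_b/2$ for all $t$ and $b$.
Let $\Omega$ be the intersection of this event with those of Lemmas~\ref{le:uniform} and~\ref{le:margin}, for the finitely many parameter values in use.
It does not depend on the choice of the orbits.
We call an atom \emph{good} if it meets $\Omega$.
On a good atom, all revealed quantities obey the bounds that hold on $\Omega$.

Work on a good atom, and let $i\in K_t^b$.
For a revealed state $v$, or a difference $v$ of two simultaneous states, we separate signal from noise by writing
\begin{equation}\label{eq:sn}
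(Jv)_i=b\,m^t(v)+O(N^{-\eps}|v|/k)+z_i(v),\qquad
z_i(v)=\sum_{\mu+1\notin W}\bxi_i^{\mu+1}m^\mu(v).
\end{equation}
Only $z_i(v)$ depends on the bits outside $W$.
Deleting $|W|$ terms from (\ref{eq:iso}) changes it by $O(a|W||v||v'|/k^2)$.
Hence the covariance of $z_i(v)$ and $z_i(v')$ under $P_0$ is still given by the right side of (\ref{eq:iso}).
For a state $V$ at time $r\le t$, the weights in $z_i(V)$ are $O(N^{-c})$, and
\begin{equation}\label{eq:state}
h_i(V)=b\,1\{r=t\}-\theta+o(1)+z_i(V).
\end{equation}
In particular, Bernstein's inequality gives
\begin{equation}\label{eq:early}
P_0(h_i(V)>0)\le N^{-\theta^2/\lambda+o(1)}\le N^{\eta-1+o(1)}\qquad(r<t).
\end{equation}

We first show that the potentials do not accumulate at zero.
This must include the neurons that have already fired, whose histories are exposed.
We therefore take the randomness from the presynaptic side.

\begin{lemma}\label{le:density}
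Let $S(0)=\xi^0$, fix $t\ge1$ and $\eta_+<\eta'\le\rho$, and take $\gamma$ from Lemma~\ref{le:margin}(a).
Put $H=L^8N^{\eta'}$.
With probability tending to one,
\begin{equation}\label{eq:density}
\#\{i:|h_i(S(t))|\le u\}\le Hu\qquad\text{for all }u\in[k^{-1/2},\gamma/2].
\end{equation}
\end{lemma}

\begin{proof}
Take $W=\{0,\dots,t\}$ and fix $i$.
Let $F$ consist of the first $n=\lfloor k/L^{10}\rfloor$ neurons of $K_{t-1}^1\setminus\{i\}$ that are unused at time $t-1$, and let $F$ be empty if there are too few.
On $\Omega$ there are enough, since only $o(k)$ errors have occurred.
Let $\mathcal G$ be generated by $\mathcal F_{t-1}$ and all histories outside $F$, and condition on an atom of $\mathcal G$ that meets $\Omega$.
Then
\[
h_i:=h_i(S(t))=h^0+\sum_{j\in F}X_j-\theta_N\Big(x^0+\frac1k\sum_{j\in F}S_j(t)\Big),\qquad X_j=J_{ij}S_j(t),
\]
where $h^0$ and $x^0$ are constants.
By (\ref{eq:product}), the pairs $(X_j,S_j(t))$ are independent.

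Under $P_0$ for neuron $j$, the coupling $J_{ij}$ is a sum of independent terms of size $O(1/k)$.
Its mean is $O(1/k)$.
Its variance is $(1+o(1))\sigma^2/k$, by (\ref{eq:iso}) for the $i$th unit vector.
Thus $J_{ij}\sqrt k/\sigma$ is asymptotically standard normal, and $|J_{ij}|\le L/\sqrt k$ with overwhelming probability.
By (\ref{eq:state}), $P_0(Q_j,\,S_j(t)=1)\to1$.
Both properties therefore hold for $X_j$ under its conditional law, uniformly in $j$ and in the atom.

By Hoeffding's inequality, $\sum_FS_j(t)$ is within $L\sqrt n$ of its mean with overwhelming probability.
The threshold is then within $o(k^{-1/2})$ of a constant.
Applying (R) with $\ell=\sigma/\sqrt k$, we get
\[
P(|h_i|\le u\mid\mathcal G)\le L^6u\qquad(u\ge k^{-1/2}).
\]
Hoeffding's inequality for the $X_j$ truncated at $L/\sqrt k$ also shows that $h_i$ is within $2L^{-3}$ of a constant $\bar h$ with overwhelming probability.
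If $|\bar h|>3\gamma/4$, the event $|h_i|\le\gamma/2$ has negligible conditional probability.
Otherwise $P(|h_i|\le\gamma\mid\mathcal G)\ge1/2$.
Averaging over the atoms gives, up to a negligible term,
\[
P(|h_i|\le u)\le2L^6u\,P(|h_i|\le\gamma).
\]
We sum over $i$ and use (\ref{eq:coarse}).
The left side of (\ref{eq:density}) then has mean at most $3L^6N^{\eta'}u$, so it exceeds $Hu/2$ with probability at most $6/L^2$.
A union bound over the $O(L)$ values $u=2^{-j}\gamma$ in the stated range completes the proof.
\end{proof}

The estimate for this single orbit is enough to control all cues.

\begin{proposition}\label{pr:contract}
For every $\eps>0$ there is $T$ such that, for each fixed $t\ge T$, with probability tending to one,
\begin{equation}\label{eq:contract}
\max_{V\in B^0}|\Phi^t(V)-\Phi^t(\xi^0)|\le N^{2\eta_+-\kappa+\eps}.
\end{equation}
\end{proposition}

\begin{proof}
Choose $\eta'\le\rho$ with $\eta_+<\eta'<\eta_++\eps/4$.
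We may assume that $\Omega$ holds, and that (\ref{eq:density}) holds at times $1,\dots,t$.
Let $d$ and $d'$ be the distances between the two orbits at two consecutive times after $T_0$.
Both are at most $2N^{\eta'}$.
Put $d_*=32L^2H^2/k$.
We claim that
\begin{equation}\label{eq:cubic}
d'^{\,3}\le d_*\,d\,\max(d,d').
\end{equation}
This is clear if $d=0$, and also if $d\ge1$ and $d'<2H/\sqrt k$.
Otherwise $u=d'/(2H)$ is allowed in (\ref{eq:density}).
At least half of the $d'$ neurons that come to disagree then have $|h_i|>u$ on the orbit of $\xi^0$.
For each of them, the two potentials differ by more than $u$.
By (\ref{eq:block}),
\[
\frac{d'^{\,2}}{4H}\le L\sqrt{dd'(d+d')/k},
\]
which proves (\ref{eq:cubic}).

Now $y=\max(1,d/d_*)$ is at most $k$, and (\ref{eq:cubic}) shows that its next value is at most $y^{2/3}$.
After $n$ further steps the distance is at most $d_*k^{(2/3)^n}$.
This gives (\ref{eq:contract}) as soon as $\kappa(2/3)^n<\eps/4$.
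\end{proof}

We turn to the opposite inequality.
Its failure probability must be exponentially small, since it will be applied to exponentially many pairs of cues.

\begin{proposition}\label{pr:separate}
Let $\eta>0$ and $0<\eps<\min\{(\rho-\eta)/3,\,1-\kappa\}$.
Let $S,S'$ be two orbits as in (\ref{eq:product}), each starting with at most $N^{\eta+\eps}$ errors, and put $d_t=|S(t)-S'(t)|$.
Suppose that both have started by time $t$, and that $t+1\in W$.
Let
\[
d\ge\max(N^\eps,N^{2\eta-\kappa-\eps}),\qquad D=N^{\eta-\eps/4}\sqrt{d/k}.
\]
Then for large $N$, uniformly in $t$, $d$ and the initial states,
\begin{equation}\label{eq:separate}
P(\Omega,\ d_t\ge d,\ d_{t+1}<D)\le e^{-D}+e^{-k}.
\end{equation}
\end{proposition}

\begin{proof}
Choose $b$ with $\eta_b=\eta$ and write $K=K_t^b$.
We first check that enough of $K$ remains unused.
Consider a good atom at a time $r<t$.
By (\ref{eq:early}), every unused $i\in K$ has $P_0(Q_i)\ge1/2$.
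By (\ref{eq:product}), these neurons fire at the next step independently, each with probability at most $N^{\eta-1+o(1)}$.
The number of neurons of $K$ lost in this way, stopped at the first atom that is not good, is dominated by a binomial variable of mean $\#K\,|W|N^{\eta-1+o(1)}=o(\#K)$.
The initial states use only $o(k)$ more.
Hence the probability that $\Omega$ holds and half of $K$ is used by time $t$ is at most $e^{-k}$.

Now condition on a good atom of $\mathcal F_t$ on which $d_t\ge d$ and half of $K$ is unused.
Put $v=S'(t)-S(t)$ and $\omega=\sqrt{d_t/k}$.
By Proposition~\ref{pr:retrieval}, both orbits have at most $N^{\eta+\eps}$ errors, so
\begin{equation}\label{eq:omega}
\max(k^{-1/2},N^{\eta-\kappa-\eps/2})\le\omega\le N^{-c}.
\end{equation}
For an unused $i\in K$, let $Z=z_i(S(t))$ and $\Delta=z_i(v)$.
By (\ref{eq:sn}) and the Lipschitz bound on the threshold,
\[
h_i(S(t))=Z-y,\qquad h_i(S'(t))=Z-y+\Delta+O(\omega^2),
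\]
where $y=\theta-b+o(1)$ is constant on the atom.
Since $\omega=o(\sigma)$, neuron $i$ disagrees at time $t+1$ on the event
\[
A=\{-\sigma\omega\le Z-y\le0,\ \ \Delta\ge2\sigma\omega\}.
\]

Under $P_0$, the variances of $Z/\sigma$ and $\Delta/(\sigma\omega)$ tend to one.
Their correlation is $O(N^{-c})$, because $|\langle S(t),v\rangle|\le d_t$.
Tilt the law so that $Z$ has mean $y$.
The vector $((Z-y)/\sigma,\Delta/(\sigma\omega))$ then has mean $o(1)$ and covariance tending to the identity.
The Gaussian law with these moments gives mass at least $c\omega$ to $[-\omega,0]\times[2,\infty)$.
The error in (B) is at most
\[
Ca\sum_{\mu+1\notin W}\left(\frac{|m^\mu(\xi^t)|^3+|m^\mu(S(t)-\xi^t)|^3}{\sigma^3}+\frac{|m^\mu(v)|^3}{\sigma^3\omega^3}\right).
\]
In the first two sums we bound one factor by its maximum and use (\ref{eq:iso}).
In the third we use Lemma~\ref{le:uniform}(d).
The error is thus at most
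\[
L^C\left(k^{-1}+N^{-1/2}+N^{2(\eta+\eps-\kappa)}+N^{-c}\omega\right),
\]
which is $o(\omega)$ by (\ref{eq:omega}) and $3\eps<\kappa-\eta$.
Hence $P_\tau(A)\ge c\omega$.

It remains to impose $Q_i$.
Every earlier state $V$ has $\langle V,S(t)\rangle=O(N^{-c}k)$, so the correlation of $z_i(V)$ with $Z$ is $O(N^{-c})$.
Under $P_\tau$, the variable $z_i(V)$ therefore has mean $o(\sigma)$ and variance $(1+o(1))\sigma^2$, and (\ref{eq:early}) remains valid.
Thus $Q_i$ fails with $P_\tau$-probability at most $2|W|N^{\eta-1+o(1)}$.
This is at most $N^{\eta-\kappa-\eps+o(1)}=o(\omega)$.
By (\ref{eq:tilt}),
\[
P_0(A\mid Q_i)\ge P_0(A\cap Q_i)\ge N^{-(b-\theta)^2/\lambda-o(1)}\omega .
\]
At least $n_b/4$ neurons make this trial independently.
The expected number of successes is at least $N^{\eta-o(1)}\omega\ge8D$, and Chernoff's inequality gives (\ref{eq:separate}).
\end{proof}

Combining the two estimates, we arrive at the main result.

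\begin{theorem}\label{th:main}
Let $\eta_+<\rho<\kappa$.

(i) Suppose $\eta>\kappa/2$.
For every $\eps>0$ there is a constant $T$ such that, with probability tending to one,
\begin{align}
I(t)&\le N^{2\eta-\kappa+\eps}&&\text{for all }t\ge T,\label{eq:upper}\\
I(t)&\ge N^{2\eta-\kappa-\eps}&&\text{for all }0\le t\le N^{1-\kappa-\eps}.\label{eq:lower}
\end{align}

(ii) Suppose $\eta<\kappa/2$.
There is a constant $T$ such that, with probability tending to one, $I(T)=0$ and exactly one periodic orbit meets $\bigcup_\mu B^\mu$.
Its least period is $p$, and every orbit starting in $\bigcup_\mu B^\mu$ joins it within $p+T$ steps.
\end{theorem}

\begin{proof}
A Hamming ball of radius $r$ contains at most $(N+1)^r$ states, and $I(t)$ is nonincreasing.
Thus (\ref{eq:upper}) follows from Proposition~\ref{pr:contract} with $\eps/2$ in place of $\eps$.

For (\ref{eq:lower}), we may take $\eps$ so small that Proposition~\ref{pr:separate} applies and $d=N^{2\eta-\kappa-\eps}\ge N^\eps$.
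Put $n=\lceil20d\rceil$.
A ball of radius $d$ in $\{0,1\}^n$ has at most $(en/d)^d$ points.
A greedy choice therefore gives $\lceil2^d\rceil$ words at mutual distances at least $d$.
Each word defines a cue in $B^0$, obtained by flipping the indicated bits among the first $n$ bits of $\xi^0$.
Apply (\ref{eq:separate}) to every pair of these cues and every step in $W=\{0,\dots,\lfloor N^{1-\kappa-\eps}\rfloor\}$.
Here $D=dN^{\eps/4}$.
The probability that some pair comes closer than $d$ is at most
\[
P(\Omega^c)+N\lceil2^d\rceil^2\left(e^{-dN^{\eps/4}}+e^{-k}\right),
\]
which is negligible.
All these orbits thus remain distinct throughout $W$.

In case (ii), choose $\eps$ so that the exponent in (\ref{eq:contract}) is negative.
Then $\Phi^T$ is constant on $B^0$.
The map $\Phi^p$ sends $B^0$ into itself and is also constant, so its value lies on an orbit of period $p$.
No smaller period is possible, since the balls $B^\mu$ are disjoint by Lemma~\ref{le:uniform}(a).
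An orbit starting in any $B^\mu$ reaches $B^0$ within $p$ steps, and coincides with the periodic orbit $T$ steps later.
\end{proof}

For $0<\eta<\kappa/2$, the periodic orbit has $N^{\eta+o(1)}$ errors at every step, by Proposition~\ref{pr:retrieval}.
These errors are repeated exactly on every lap.
For $\eta>\kappa/2$, the result has a simple form in terms of the susceptibility $U$ of~\cite{KA}.
At unit overlap and activity, and with noise variance $\alpha a$, their Gaussian expression gives $U=N^{\eta-1+o(1)}$.
The number of surviving bits therefore has the same exponent as $\alpha NU^2$.

Next we compare the first lap with the later ones.
After a full lap there are no unused neurons to rely on.
Proposition~\ref{pr:contract}, however, lets us replace a later lap by an orbit that started only a few steps earlier.

\begin{theorem}\label{th:laps}
Let $0<\eta<\kappa$ and $S(0)=\xi^0$, and put $\delta_t=2\eta-\kappa+2^{-t}(\kappa-\eta)$.
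For each fixed $t\ge0$ with $\delta_t>0$ and each $\eps>0$, with probability tending to one,
\begin{equation}
|S(np+t)-S(t)|\ge N^{\delta_t-\eps}\qquad\text{for all }n\ge1.
\end{equation}
\end{theorem}

\begin{proof}
Take $\eps$ small enough for Proposition~\ref{pr:separate}, with $3\eps<\min\{\delta_t,\,2^{-t}(\kappa-\eta)\}$.
Let $S'$ start from $\xi^{-T}$ at time $-T$, where $T$ is a large constant, and let $W=\{-T,\dots,t\}$.
Proposition~\ref{pr:retrieval} gives $|S'(0)-S(0)|\ge N^{\delta_0-\eps}$.
For $d=N^{\delta_r-\eps}$, the value of $D$ in Proposition~\ref{pr:separate} is $N^{\delta_{r+1}-3\eps/4}$.
By induction, $|S'(t)-S(t)|\ge N^{\delta_t-\eps}$ with overwhelming probability.

On the other hand, $S(np-T)\in B^{-T}$ for every $n\ge1$.
The law of the patterns is invariant under cyclic shifts, so Proposition~\ref{pr:contract} gives
\[
|S(np+t)-S'(t)|\le N^{2\eta-\kappa+\eps}=o(N^{\delta_t-\eps})
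\]
for all $n\ge1$ at once.
The triangle inequality gives the claim with an extra factor $1/2$, which is absorbed because $\eps$ is arbitrary.
\end{proof}

Together with (\ref{eq:contract}), this shows that for $\eta\ge\kappa/2$ and large fixed $t$, every later lap differs from the first in between $N^{2\eta-\kappa}$ and $N^{2\eta-\kappa+\eps}$ neurons.
For $0<\eta<\kappa/2$, it shows that $I(t)>0$ as long as $2^t<(\kappa-\eta)/(\kappa-2\eta)$.
The erasure time therefore diverges at the transition.
Within the retrieval phase, the cue is erased in bounded time if and only if $\eta<\kappa/2$.

We now apply these results to the activity controls of~\cite{KA}.
Write $a=N^{-\beta}$, so that $\beta=1-\kappa$.
The exponent $\eta$ depends on the control only through the limit of $\theta_N(1)$.
Global inhibition, for which $\theta_N(x)=\theta_0+gx$, thus gives the same exponent as the uniform threshold $\theta_0+g$, although the two controls have different basins.
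Consider also the self-control threshold~\cite{DB,KA} with an extra factor $q$,
\[
\theta_N(x)=\sqrt{-2qx\alpha a\ln a},\qquad \theta^2=q\lambda\beta<1 .
\]
Here $\eta_0=1-q\beta$ does not depend on the load.
For $1<q<(1+\beta)/(2\beta)$, the network is in case (i) of Theorem~\ref{th:main}, however small $\lambda$ may be.
As $q\downarrow1$, the exponent $2\eta-\kappa$ tends to $\kappa$, which is the exponent of the information in a whole pattern.
The usual choice $q=1$ lies on the boundary $\eta=\kappa$ and is not covered by our theorems.

Finally, we compare the loads at which retrieval and erasure are possible.
The retrieval condition $\eta<\kappa$ reads $\lambda<\theta^2/\beta$.
Taking the supremum over $\theta<1$ gives the familiar capacity $\alpha_c=1/(2a|\ln a|)$~\cite{TF}.
The erasure condition $\eta<\kappa/2$ reads
\[
\lambda<\min\left\{\frac{2\theta^2}{1+\beta},\ \frac{2(1-\theta)^2}{1-\beta}\right\}.
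\]
The right side is largest when $\theta/(1-\theta)=\sqrt{(1+\beta)/(1-\beta)}$.
The supremum $\alpha_e$ of the loads that permit erasure in bounded time is therefore given by
\begin{equation}
\frac{\alpha_e}{\alpha_c}=\frac{\beta}{1+\sqrt{1-\beta^2}}.
\end{equation}
With $\sqrt N$ active neurons per pattern, this ratio is $2-\sqrt3\approx0.27$.

Our estimates determine powers of $N$ and do not resolve logarithmic factors.
The lower bound (\ref{eq:lower}) stops short of the time $1/a$ by which a typical neuron has fired, and this is much less than one lap.
We have not determined whether the information survives for a full lap, nor the period of the attractor when $\eta\ge\kappa/2$.

\end{document}
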